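# Online Influence Maximization with Linear Generalization: Three Phases of the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online influence maximization under the independent cascade model with edge semi-bandit feedback, when the activation probabilities are linear in known edge features. With $L$ nodes, $K$ sources, $d$ features and $n$ rounds, it is
$$\tilde\Theta\left(L\sqrt{dHn/K}\right),\qquad H=\min\left\{K,\ (L/d)^{1/3},\ (L/K)^{1/2}\right\},$$
for $3\le d\le L$, $K\le L/200$ and $n\ge L^9$. As the budget grows, the regret is first flat, then decays as $K^{-1/2}$, and finally as $K^{-3/4}$. In the middle phase it grows only as the cube root of the dimension. The hardest networks carry critical cascades of depth $H$. The upper bound rests on a new percolation inequality for the edges that a cascade must use to reach a given node. The result is statistical, and our algorithm is not computationally efficient.

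## 1 Introduction

In influence maximization, an agent selects $K$ source nodes of a social network so that the resulting cascade reaches as many nodes as possible [9]. When the activation probabilities are unknown, they have to be learned from the cascades themselves. Wen, Kveton, Valko and Vaswani [18] proposed to model them as a linear function of $d$ edge features. On a graph with $L$ nodes and edge set $\mathcal E$, their algorithm IMLinUCB has regret $\tilde O(d(L-K)|\mathcal E|\sqrt n)$. They attribute the factor $L-K$ to the range of the reward, and conjecture that the bound is within $\tilde O(\sqrt{d|\mathcal E|})$ of tight.

The budget plays almost no role in this bound. We ask how the budget and the features interact, since they act in opposite directions. A large budget should make learning easier: in a nearly optimal campaign, no further node is worth much more than $L/K$, which limits the importance of any one random edge. Features can undo this protection, because one coefficient can move all the edges of a long cascade in the same direction.

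We make three contributions. First, we give an algorithm whose regret is $\tilde O(L\sqrt{dHn/K}+L^5)$ on every graph. Its leading term is at most $\tilde O(L\sqrt{dn})$, which is a factor of about $\sqrt{|\mathcal E|}$ below the conjectured lower limit. Second, we prove a matching lower bound. Third, we prove an inequality for sums of vectors along the bridges of a cascade, which accounts for all three phases. To our knowledge, no earlier bound for the linear model decreases polynomially in $K$.

## 2 Influence Maximization under the Independent Cascade Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $L\ge2$ nodes without loops or parallel edges. In a formula about an edge $e$, we write $e=(v,u)$. Given weights $w:\mathcal E\to[0,1]$, a *realization* consists of independent variables $\mathbf w(e)\sim\mathrm{Bern}(w(e))$. An edge is *live* if $\mathbf w(e)=1$ and *dead* otherwise.

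Let $I(S)$ be the set of nodes reachable from $S$ by live paths, including $S$ itself. Let $B_y$ be the set of nodes from which $y$ is reachable. The same sets with $e$ forced to be dead are $I^e(S)$ and $B^e_y$. The edges with tail in $C$ form $\mathrm{out}(C)$, and those with head in $C$ form $\mathrm{in}(C)$. Define
$$f(S)=\mathbb E|I(S)|,\qquad P_v(S)=\mathbb P(v\in I(S)),\qquad m_u(S)=f(S\cup\{u\})-f(S),$$
$$g_S(e)=\frac{\partial f(S)}{\partial w(e)},\qquad \sigma_e^2=w(e)(1-w(e)),\qquad o_e=\frac{w(e)}{1-w(e)}.$$
For a distribution $p$ on source sets, $P_v(p)=\mathbb E_{S\sim p}P_v(S)$.

If $y\in I(S)$, the *bridges* $\Phi(S,y)$ are the edges that lie on every live path from $S$ to $y$. If $y\notin I(S)$, the *cut* $\Gamma(S,y)$ is the set of edges from $I(S)$ to $B_y$. Each set is empty in the opposite case. Switching $e$ off is a bijection from the realizations with $e\in\Phi(S,y)$ to those with $e\in\Gamma(S,y)$, and
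$$w(e)g_S(e)=\sum_y\mathbb P(e\in\Phi(S,y)),\qquad (1-w(e))g_S(e)=\sum_y\mathbb P(e\in\Gamma(S,y)).\tag{1}$$

Bridges occur in a fixed order. If $e\in\Phi(S,y)$ and $C=I^e(S)$, then $e$ is the only live edge leaving $C$. Hence the bridges before $e$ are $\Phi(S,v)$, and those after $e$ are the bridges from $u$ to $y$ in $\mathcal G-C$.

## 3 Influence Maximization Semi-Bandit

### 3.1 Protocol

We use the protocol of [18]. The graph is known and the true weights $\bar w$ are not. In round $t\le n$, the agent selects a set $S_t$ of $K<L$ nodes, and a fresh realization is drawn. The agent sees the state of every edge in $\mathrm{out}(I(S_t))$. An *observation of $v$* is the list of states of its outgoing edges in a round in which $v$ is influenced.

### 3.2 Linear generalization

Each edge has a known feature vector $x_e\in\mathbb R^d$, where $d\le L$, and $\bar w(e)=x_e^{\mathsf T}\theta^*$ for an unknown $\theta^*$. Matrices are inverted on the span of the features. The upper bound needs no bound on $\|\theta^*\|$.

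### 3.3 BridgeElim algorithm

Set $\ell=\lceil20\ln(nL)\rceil$ and $J=3200\ell^2L^3$. A *sweep* consists of $\lceil L/K\rceil$ rounds in which every node is a source at least once. Tildes and circles mark quantities computed under the weights $\tilde w$ and $w^\circ$.

**Algorithm 1 (BridgeElim).** Start with the family $\mathcal A$ of all $K$-sets and $w^\circ\equiv1/2$. For $\tau=J,2J,4J,\dots$, run the following epoch, stopping at round $n$.

1. **Reference model.** For each $v$, choose $S^v\in\mathcal A$ maximizing $P^\circ_v(S)$, and put $N^\circ_v=J+\lceil\tau P_v^\circ(S^v)/L\rceil$. A *survey* consists of $3J$ sweeps and $4\tau/L$ plays of each $S^v$. Run a survey. Let $X_e^\circ$ count the live states of $e$ in its first $N_v^\circ$ observations of $v$, and set $\tilde w(e)=(X_e^\circ+1)/(N_v^\circ+2)$.

2. **Design.** For a distribution $p$ on $\mathcal A$, define
$$\mathbf M(p)=\sum_e\frac{N_v^\circ+\tau\tilde P_v(p)}{\tilde\sigma_e^2}x_ex_e^{\mathsf T},\qquad b(S,p)=\sum_y\tilde{\mathbb E}\,\Big\|\sum_{e\in\Phi(S,y)}\frac{x_e}{\tilde w(e)}\Big\|_{\mathbf M(p)^{-1}}.$$
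Choose $p$ supported on the maximizers of $b(\cdot,p)$ in $\mathcal A$.

3. **Regression.** Run a second survey, and play $4\tau$ independent draws from $p$. Put $N_v=N_v^\circ+\lceil\tau\tilde P_v(p)\rceil$. Let $X_e$ count the live states of $e$ in the first $N_v$ observations of $v$ made in this step. Set
$$\mathbf M=\sum_eN_v\tilde\sigma_e^{-2}x_ex_e^{\mathsf T},\qquad \hat\theta=\mathbf M^{-1}\sum_e\tilde\sigma_e^{-2}X_ex_e.$$

4. **Elimination.** Set
$$\hat f(S)=\tilde f(S)+\sum_e\tilde g_S(e)\big(x_e^{\mathsf T}\hat\theta-\tilde w(e)\big),\qquad \varepsilon=12\ell\max_{S\in\mathcal A}b(S,p)+\frac{10^4\ell^2L^5}{\tau}.$$
Keep the sets whose $\hat f$ is within $2\varepsilon$ of its maximum over $\mathcal A$, and set $w^\circ=\tilde w$.

The distribution in Step 2 exists by Kakutani's fixed-point theorem, since $b$ is continuous in $p$. If a step yields too few observations, the algorithm plays arbitrarily from then on.

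### 3.4 Performance metric

Let $\Delta(S)=\max_{|T|=K}f(T)-f(S)$ under $\bar w$. The regret is $R(n)=\sum_t\mathbb E\Delta(S_t)$. It is measured against the exact optimum, so it also bounds the scaled regret of [18]. The minimax regret is the best worst-case value of $R(n)$ over graphs, features and $\theta^*$. The notation $\tilde O$ hides absolute constants and powers of $\ln(nL)$.

## 4 Analysis

### 4.1 Effective depth

Our bounds depend on the *effective depth*
$$H=\min\{K,\ (L/d)^{1/3},\ (L/K)^{1/2}\}.$$

For intuition, consider a *tube* of $h$ layers in which each node activates one node of the next layer on average. Every node of the tube is worth about the same, so placing a source deeper inside gains little. Yet multiplying the weights by $1+\epsilon$ multiplies the value of a source by about $1+h\epsilon$. Deep tubes are therefore sensitive to $\theta^*$.

Three constraints limit the depth.

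- A cascade that survives is $h$ times more valuable than an average one, and must still fit in the network. This gives $h\lesssim K$.
- A tube needs about $h^3$ nodes to keep the cascade from running into itself. One tube per feature gives $dh^3\lesssim L$.
- A tube of that size accommodates about $h$ sources. Placing all the sources gives $Kh^2\lesssim L$.

### 4.2 Regret guarantees

**Theorem 1.** *For every graph, every $K<L$ and every linear model with $d\le L$, BridgeElim satisfies*
$$R(n)=\tilde O\left(L\sqrt{dHn/K}+L^5\right).$$

**Theorem 2.** *Let $3\le d\le L$, $1\le K\le L/200$ and $n\ge L$. There are a graph on $L$ nodes and features with $\|x_e\|\le1$ such that every algorithm has*
$$R(n)\ge cL\sqrt{dHn/K}$$
*for some $\theta^*$ with $\|\theta^*\|\le2$. Here $c>0$ is an absolute constant.*

The proofs are in Appendices A and B. The bounds match up to logarithmic factors when $n\ge L^9$, and give Table 1.

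| budget | $H$ | minimax regret |
|---|---|---|
| $K\le(L/d)^{1/3}$ | $K$ | $\tilde\Theta(d^{1/2}L\sqrt n)$ |
| $(L/d)^{1/3}\le K\le(d^2L)^{1/3}$ | $(L/d)^{1/3}$ | $\tilde\Theta(d^{1/3}L^{7/6}K^{-1/2}\sqrt n)$ |
| $K\ge(d^2L)^{1/3}$ | $(L/K)^{1/2}$ | $\tilde\Theta(d^{1/2}L^{5/4}K^{-3/4}\sqrt n)$ |

*Table 1: The three phases, for $3\le d\le L$, $K\le L/200$ and $n\ge L^9$.*

**Dependence on the budget:** For a fixed number of features, additional sources do not reduce the worst-case regret until $K$ reaches order $L^{1/3}$. Beyond that point it falls as $K^{-3/4}$. Thus the range of the reward sets the scale only in the first phase.

**Dependence on the dimension:** In the middle phase the exponent of $d$ is $1/3$. More features create more unknown directions, but leave fewer nodes for the cascade that each direction controls.

**Limitations:** The algorithm enumerates source sets and computes exact expectations. We have not optimized the term $L^5$, and we make no claim of tightness at short horizons.

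### 4.3 Proof sketch

By (1), the first-order error in the value of $S$ is
$$\sum_y\tilde{\mathbb E}\Big\langle\sum_{e\in\Phi(S,y)}\frac{x_e}{\tilde w(e)},\ \hat\theta-\theta^*\Big\rangle.$$
For a fixed realization and target $y$, the set $\Phi(S,y)$ takes at most $L$ values as $S$ varies. We can therefore take the union bound inside the expectation, where it costs $\ln L$ instead of $K\ln L$. This makes $b(S,p)$ a confidence width for all source sets at once.

The next theorem bounds this width. We apply it with $\lambda$ of order $L/K$.

**Theorem 3 (bridge inequality).** *Let $d\le L\le\nu$, let $\lambda\ge1$, and let all weights lie in $[1/\nu,1-1/\nu]$. Suppose that $m_u(S)\le\lambda$ for all $u$ and all $S$ in the support of $p$. Let $z_e\in\mathbb R^d$ satisfy $\|z_e\|\le\nu$ and*
$$\sum_eP_v(p)\,o_e\,z_ez_e^{\mathsf T}\preceq\mathbf I.\tag{2}$$
*Then, for $S\sim p$ independent of the realization and an absolute constant $C_0$,*
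$$\mathbb E\sum_y\Big\|\sum_{e\in\Phi(S,y)}z_e\Big\|\le C_0(\ln\nu)^2\sqrt{dL\lambda\,\min\{L/\lambda,\ (L/d)^{1/3},\ \lambda^{1/2}\}}.$$

The outer terms follow from the triangle inequality and bounds on $g_S$. The middle term needs cancellation among the vectors. If many bridges point in similar directions, then removing a middle one leaves two clusters that are both rich in those directions, one grown from the sources and one grown backwards from the target. Small marginal gains make such pairs of clusters rare.

## 5 Related Work

The setting is that of Wen et al. [18], whose bound $\tilde O(dC_*\sqrt{|\mathcal E|n})$ involves the maximum observed relevance $C_*\le(L-K)\sqrt{|\mathcal E|}$. The closest later work is the contextual framework of Liu et al. [12]. It gives $\tilde O(dL\sqrt{|\mathcal E|n})$ for this problem, and removes the dependence on the number of observed edges under additional variance-modulated smoothness conditions.

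Without features, Wang and Chen [17] obtain $\tilde O(L|\mathcal E|\sqrt n)$, with refinements in [11, 15]. The general reduction of Hu and Ghuge [7], applied with edges as items, gives $\tilde O(L\sqrt{|\mathcal E|n})$. Most of these algorithms need only an offline oracle, which is an advantage over ours. Their bounds do not decay polynomially in $K$.

**Tools from bandits and influence maximization:** Elimination with an optimal design is standard [10], and our lower bound uses the change-of-measure method of [3]. The sets $B_y$ are the reverse-reachable sets of Borgs et al. [4]. Sadeh, Cohen and Kaplan [16] related the variance of a cascade to its depth in the offline setting.

**Tools from percolation:** Writing a cut as a difference of exploration martingales is the method of Aizenman, Kesten and Newman [2], developed further by Hutchcroft [8]. Hermon and Hutchcroft [6] compare bridges with such martingales. Our bound on bridges also uses Menshikov's conditioning on successive pivotal edges [13] and a ghost field as in [1]. Parts (c) and (d) of Lemma 2 are revealment inequalities in the spirit of [14].

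# Appendix

## A Proof of Theorem 1

We use two concentration inequalities. A binomial variable with mean $\mu$ is at least $\mu/2-t$ with probability at least $1-e^{-t}$. By Freedman's inequality [5], if a martingale starts at zero, has increments bounded by $b$ in absolute value, and ends at $M$ with predictable quadratic variation $Q$, then
$$\mathbb P\big(M>\sqrt{2qt}+bt,\ Q\le q\big)\le e^{-t}.\tag{3}$$

We also use *exploration martingales*. Reveal the outgoing edges of reached nodes one at a time, starting from $S$. For fixed coefficients $c_e$, the sum $M=\sum_{e\in\mathrm{out}(I(S))}c_e(\mathbf w(e)-w(e))$ is the final value of a martingale with $Q=\sum_{e\in\mathrm{out}(I(S))}c_e^2\sigma_e^2$. For any function $\Psi$ of the revealed states,
$$\mathbb E[\Psi M]=\sum_ec_e\sigma_e^2\,\frac{\partial\,\mathbb E\Psi}{\partial w(e)}.\tag{4}$$
Indeed, whether $e$ is revealed does not depend on $\mathbf w(e)$, and when it is not revealed, neither does $\Psi$. The same statements hold for the backward exploration of $\mathrm{in}(B_y)$.

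### A.1 From confidence widths to regret

In A.1 and A.3, unmarked quantities refer to $\bar w$.

**Lemma 1.** *Suppose that an epoch with $\tau\le2n$ starts with*
$$P_v(S)\le2P_v^\circ(S)+J/\tau\quad\text{and}\quad P_v^\circ(S)\le2P_v(S)+J/\tau\tag{5}$$
*for all $v$ and $S\in\mathcal A$. With conditional probability at least $1-8L^2e^{-\ell/2}$, it collects enough observations, (5) holds with $\tilde w$ and $2\tau$ in place of $w^\circ$ and $\tau$, and*
$$\tilde m_u(S)\le2m_u(S)+1,\qquad|\hat f(S)-f(S)|\le\varepsilon\qquad\text{for all $u$ and }S\in\mathcal A.$$

The proof is in A.3. We may assume $n\ge J$, since otherwise $R(n)\le JL$. Every epoch that starts then has $\tau\le2n$, and (5) is trivial in the first one. The event that Lemma 1 fails in some epoch contributes $O(1)$ to the regret, so suppose that it never fails. Then an optimal set is never eliminated, and every set that survives an epoch has gap at most $4\varepsilon$.

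Apply Theorem 3 to the weights $\tilde w$, with
$$\nu=3\tau,\qquad z_e=\sqrt\tau\,\mathbf M(p)^{-1/2}x_e/\tilde w(e).$$
Condition (2) follows from the definition of $\mathbf M(p)$. The smoothing in Step 1 puts $\tilde w(e)$ in $[1/\nu,1-1/\nu]$ and gives $\tilde\sigma_e^2\ge1/(5N_v^\circ)$, whence $\|z_e\|^2\le5\tau\le\nu^2$. By the choice of $p$, the maximum of $b(\cdot,p)$ equals its $p$-average. So if $\lambda\ge1$ bounds all $\tilde m_u(S)$ with $S\in\mathcal A$, then
$$\varepsilon=\tilde O\left(\sqrt{\frac{dL\lambda}{\tau}\min\{L/\lambda,\ (L/d)^{1/3},\ \lambda^{1/2}\}}+\frac{L^5}\tau\right).\tag{6}$$

We may always take $\lambda=L$, which gives $\varepsilon=\tilde O(L\sqrt{d/\tau}+L^5/\tau)$. Hence all sets in $\mathcal A$ have gap at most $1$ once $\tau\ge\tau_0$, for some $\tau_0=\tilde O(L^5)$.

Next, let $u\notin S$ and $T=S\cup\{u\}$. The losses $f(T)-f(T\setminus\{s\})$, for $s\in T$, count disjoint sets of nodes and so sum to at most $L$. Removing the element with the smallest loss gives
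$$m_u(S)\le L/K+\Delta(S).$$
For $\tau\ge\tau_0$ we may therefore take $\lambda=5L/K$ in (6). This gives $\varepsilon=\tilde O(L\sqrt{dH/(K\tau)}+L^5/\tau)$.

An epoch plays $12\tau$ sets from $\mathcal A$, and its sweeps cost at most $6JL^2$. The first epoch and those with $\tau\le2\tau_0$ cost $\tilde O(L\sqrt{d\tau_0}+L^5)=\tilde O(L^5)$ in total. Each later epoch costs $\tilde O(L\sqrt{dH\tau/K}+L^5)$. Summing over the doubling values of $\tau$ proves Theorem 1. ∎

### A.2 Proof of Theorem 3

We need two lemmas, proved in A.4 and A.5. In both, the weights lie in $(0,1)$. Terms with $P_v(S)=0$ are read as zero.

**Lemma 2.** *Suppose that $m_u(S)\le\lambda$ for all $u$, where $\lambda\ge1$.*

*(a) For all nodes $u,v$, we have $\sum_y\mathbb P(y\notin I(S),\ u\in B_y,\ v\in I(S))\le\lambda P_v(S)$. In particular, $(1-w(e))g_S(e)\le\lambda P_v(S)$.*

*(b) If $P_v(S)\le1/2$, then $\sum_{e\in\mathrm{out}(v)}w(e)g_S(e)\le2\lambda P_v(S)$.*

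*(c) $\sum_e\sigma_e^2g_S(e)^2\le2\lambda L\ln(1+L)$.*

*(d) $\sum_e\sigma_e^2g_S(e)^2/P_v(S)\le\min\{L^2,\ 5\lambda^{3/2}L\ln(1+L)\}$.*

**Lemma 3.** *In any graph with at most $L$ nodes, fix $S$, $y$, $b>0$, an integer $t\ge1$, and coefficients $0\le\alpha_e\le(1-w(e))b$. Put $Q=\sum_{e\in\mathrm{out}(I(S))}o_e\alpha_e^2$. With probability at least $1-11L^5e^{-t}$,*
$$\max\Big\{\sum_{e\in\Phi(S,y)}\alpha_e,\ \sum_{e\in\Gamma(S,y)}o_e\alpha_e\Big\}\le20t^2\big(b+\sqrt Q\big).$$

**The outer terms.** The trace of (2) gives $\sum_eP_v(p)o_e\|z_e\|^2\le d$. For any edge sets $E_S$, equation (1) and Cauchy–Schwarz yield
$$\mathbb E\sum_y\sum_{e\in\Phi(S,y)\cap E_S}\|z_e\|\le\Big(d\ \mathbb E_{S\sim p}\sum_{e\in E_S}\frac{\sigma_e^2g_S(e)^2}{P_v(S)}\Big)^{1/2}.\tag{7}$$
With $E_S=\mathcal E$, Lemma 2(d) gives the first and third terms of the minimum.

**Reduction for the middle term.** Put $h=(L/d)^{1/3}\ge1$. Call $e$ *light for $S$* if $P_v(S)\le1/2$. By (7) and Lemma 2(c), the edges that are not light contribute at most $2\sqrt{d\lambda L\ln(1+L)}$.

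For the light edges, define
$$\bar g(e)=\mathbb E_{S\sim p}\big[g_S(e)\mathbf 1\{e\text{ is light}\}\big],\qquad \beta_e=\max\Big\{\frac1L,\ \frac{\bar g(e)}{3\lambda P_v(p)}\Big\},\qquad r_e=\frac{\|z_e\|}{(1-w(e))\beta_e},$$
with $0/0=0$. Lemma 2(a,b) and $|\mathcal E|\le L^2$ give
$$\beta_e\le1,\qquad\sum_ew(e)\beta_e\le2L.\tag{8}$$

We have $\|z_e\|\le r_e\le\nu^3$. The edges with $r_e\le\nu^{-2}$ contribute at most $L^2\nu^{-2}\le1$. Divide the rest into $O(\ln\nu)$ classes $F$, on each of which $r/2<r_e\le r$ for some $r$.

Fix a class. Let $\Phi'_y$ be the set of bridges in $\Phi(S,y)$ that are light and belong to $F$. By the triangle inequality over classes and Cauchy–Schwarz over $y$, it suffices to prove
$$\mathbb E\sum_y\Big\|\sum_{e\in\Phi_y'}z_e\Big\|^2=O\big((\ln\nu)^2\,\lambda\,(hd+L/h^2)\big).\tag{9}$$
We record that
$$r\,\mathbb E\sum_y\sum_{e\in\Phi_y'}\|z_e\|\le\sum_{e\in F}2r_ew(e)\bar g(e)\|z_e\|\le6\lambda\sum_eP_v(p)o_e\|z_e\|^2\le6\lambda d.\tag{10}$$
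In particular, the diagonal terms in (9) contribute at most $6\lambda d$.

Take $t=\lceil C_1\ln\nu\rceil$ for a large absolute constant $C_1$. For each $S$ we use Lemma 3 at most $\nu^{O(1)}$ times, and every random quantity below is at most $\nu^{O(1)}$. The exceptional events therefore contribute at most $1$ to the expectations, and we omit them.

For $e,e'\in F$ and a node set $C$, put
$$\alpha_e^{e'}=\frac{|\langle z_e,z_{e'}\rangle|}{\|z_{e'}\|}\le(1-w(e))r,\qquad Q_{e'}(C)=\sum_{e\in F\cap\mathrm{out}(C)}o_e(\alpha^{e'}_e)^2.$$
Coefficients outside $F$ are zero. Consider a pair in $\Phi_y'$ with $e$ before $e'$. Call it *shallow* if $Q_{e'}(I^e(S))\le h^2r^2$, and *deep* otherwise.

**Shallow pairs.** Fix $e'$, and let $e^*=(v^*,u^*)$ be the last edge that forms a shallow pair with it. The bridges before $e^*$ are the bridges from $S$ to $v^*$ in $\mathcal G-e^*$. Apply Lemma 3 in that graph, with a union bound over $e^*$ and $e'$. It gives
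$$\sum_{e:\ (e,e')\text{ shallow}}|\langle z_e,z_{e'}\rangle|\le\|z_{e'}\|\big(r+20t^2(r+hr)\big)\le41t^2hr\|z_{e'}\|.$$
By (10), the shallow pairs contribute $O(t^2h\lambda d)$.

**Deep pairs.** Fix $e\in F$ and condition on $I^e(S)=C$, where $u,y\notin C$. The edges of $\mathcal G-C$ keep their law, and the coefficients
$$\gamma_{e'}=|\langle z_e,z_{e'}\rangle|\,\mathbf 1\{e'\in F,\ Q_{e'}(C)>h^2r^2\}\le(1-w(e'))\,r\|z_e\|$$
are fixed. Apply Lemma 3 to the reversal of $\mathcal G-C$, with source $y$ and target $u$. The cluster of $y$ in that graph is $B_y^e$. When $e\in\Phi'_y$, we obtain
$$\sum_{e':\ (e,e')\text{ deep}}|\langle z_e,z_{e'}\rangle|\le20t^2\big(r\|z_e\|+\sqrt{Q'}\big),\qquad Q'=\sum_{e'\in\mathrm{in}(B_y^e)}o_{e'}\gamma_{e'}^2.\tag{11}$$

Now $\sqrt{Q'}\le hr\|z_e\|+Q'/(hr\|z_e\|)$. We also have $\langle z_e,z_{e'}\rangle^2\le\|z_e\|\|z_{e'}\|^2\alpha_e^{e'}$ and $o_{e'}\|z_{e'}\|^2\le w(e')\beta_{e'}r^2$. So the bound in (11) is at most $20t^2(2hr\|z_e\|+\psi_{e,y})$, where
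$$\psi_{e,y}=\frac rh\sum_{e'\in F\cap\mathrm{in}(B_y^e)}w(e')\beta_{e'}\,\alpha_e^{e'}\,\mathbf 1\{Q_{e'}(I^e(S))>h^2r^2\}.$$
The first term is handled by (10).

The variable $\psi_{e,y}$ does not depend on $\mathbf w(e)$. Switching $e$ off therefore gives
$$\mathbb E\sum_{e\in\Phi(S,y)}\psi_{e,y}=\mathbb E\sum_{e\in\Gamma(S,y)}o_e\psi_{e,y}.$$
On the right, $y\notin I(S)$, $I^e(S)=I(S)$ and $B_y^e=B_y$. If $Q_{e'}(I(S))>h^2r^2$, the cut bound in Lemma 3 gives
$$\sum_{e\in\Gamma(S,y)}o_e\alpha_e^{e'}\le40t^2\sqrt{Q_{e'}(I(S))}\le\frac{40t^2}{hr}Q_{e'}(I(S)).$$
Writing $u'$ for the head of $e'$, we conclude that
$$\mathbb E\sum_y\sum_{e\in\Phi(S,y)}\psi_{e,y}\le\frac{40t^2}{h^2}\sum_{e'\in F}w(e')\beta_{e'}\ \mathbb E\sum_y\mathbf 1\{y\notin I(S),\ u'\in B_y\}\,Q_{e'}(I(S)).$$
By Lemma 2(a), the last expectation is at most $\lambda\sum_eP_v(p)o_e(\alpha_e^{e'})^2$. By (2), this is at most $\lambda$. Using (8), the right side is at most $80t^2\lambda L/h^2$.

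**Conclusion.** The treatment of shallow and deep pairs used only $h\ge1$. For every threshold $h_1\ge1$ in its place, it bounds the left side of (9) by
$$O\big(t^2\lambda h_1d+t^4\lambda L/h_1^2\big).\tag{12}$$
Both sums that lead to (12) run over $F$ alone. We may therefore replace $d$ and $L$ in it by
$$d_F=\sum_{e\in F}P_v(p)o_e\|z_e\|^2,\qquad L_F=\sum_{e\in F}w(e)\beta_e,$$
keeping an additive $O(1)$ for the exceptional events. Here $\sum_Fd_F\le d$ and $\sum_FL_F\le2L$. Take $h_1=t^{2/3}h$. Summed over the classes, the left side of (9) is then $O(t^{8/3}\lambda hd)$. This is within the total $O(t^3\lambda hd)$ allowed by (9) for $O(t)$ classes, and that total is all we need. Indeed, Cauchy–Schwarz over the classes and the $L$ targets bounds the contribution of the light edges by $O(t^2\sqrt{L\lambda hd})$. ∎

### A.3 Proof of Lemma 1

At the start of Step 1, and again at the start of Step 3, give each node a fresh independent sequence of states for its outgoing edges. Use the next entry whenever the node is influenced. This generates the correct feedback. The sample sizes are fixed before the sequences are drawn, so the entries used for estimation are independent Bernoulli variables.

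**The reference model.** By (5) and the binomial bound, a survey gives at least
$$3J+2\tau P_v(S^v)/L-\ell\ge N_v^\circ+J-\ell-1$$
observations of $v$, except with probability $e^{-\ell}$.

Write $N=N_v^\circ$ and $\delta=|\bar w(e)-\tilde w(e)|$. Smoothing moves the empirical mean by at most $1/N$. So (3) gives $\delta\le\sqrt{2\sigma_e^2\ell/N}+2\ell/N$, except with probability $2e^{-\ell}$. Since $\sigma_e^2\le\tilde\sigma_e^2+\delta$, we get $\delta\le2\sqrt{2\tilde\sigma_e^2\ell/N}+6\ell/N$. With $\tilde\sigma_e^2\ge1/(5N)$, this implies
$$\chi_e:=\delta^2/\tilde\sigma_e^2\le400\ell^2/N_v^\circ,\qquad\sigma_e^2\le46\ell\,\tilde\sigma_e^2.\tag{13}$$

By (5), $P_v(S)/N_v^\circ\le2L/\tau$ for $S\in\mathcal A$. The KL divergence from the true law of the feedback of $S$ to its law under $\tilde w$ is therefore at most
$$\sum_eP_v(S)\chi_e\le800\ell^2L^3/\tau=J/(4\tau).$$
Every event $A$ satisfies $\big(\sqrt{\mathbb P(A)}-\sqrt{\tilde{\mathbb P}(A)}\big)^2\le\mathrm{KL}$. So each of its two probabilities is at most twice the other plus $2\,\mathrm{KL}$. This proves (5) for the next epoch, and gives $\tilde P_v(S)/N_v^\circ\le5L/\tau$.

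For the whole realization, $\mathrm{KL}\le\sum_e\chi_e\le1/(8L)$. Since $m_u(S)$ is a sum of $L$ probabilities, $\tilde m_u(S)\le2m_u(S)+1$.

The draws from $p$ give at least $2\tau P_v(p)-\ell\ge\tau\tilde P_v(p)-J/2-\ell$ observations of $v$, except with probability $e^{-\ell}$. Together with the second survey, this is at least $N_v$.

**Linearization.** Under $\tilde w$, put
$$\xi_e=\mathbf 1\{v\in I(S)\}\,\frac{(\bar w(e)-\tilde w(e))(\mathbf w(e)-\tilde w(e))}{\tilde\sigma_e^2}\ge-1,\qquad D=1+\sum_e\xi_e-\prod_e(1+\xi_e).$$
The product is the likelihood ratio of the feedback, so $\tilde{\mathbb E}D=0$. By (4),
$$\tilde f(S)+\sum_e\tilde g_S(e)(\bar w(e)-\tilde w(e))-f(S)=\tilde{\mathbb E}\big[|I(S)|\,D\big],$$
which is at most $L\,\tilde{\mathbb E}D_+$ in absolute value.

If all $\xi_e\ge-1/2$, the product is at least $1+\sum\ln(1+\xi_e)$, so $D\le\sum\xi_e^2$. Otherwise $\sum\xi_e^2\ge1/4$, and $D\le1+L(\sum\xi_e^2)^{1/2}\le4L\sum\xi_e^2$. The linearization error is thus at most
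$$4L^2\sum_e\tilde P_v(S)\chi_e\le8000\ell^2L^5/\tau.$$

**Regression.** For a fixed vector $a$, the error $a^{\mathsf T}(\hat\theta-\theta^*)$ is a sum of independent centered terms. By (13), its variance is at most $46\ell\|a\|^2_{\mathbf M^{-1}}$. Since $\|x_e\|_{\mathbf M^{-1}}\le\tilde\sigma_e/\sqrt{N_v}$, each term is at most $\sqrt5\|a\|_{\mathbf M^{-1}}$ in absolute value. By (3) and $\mathbf M\succeq\mathbf M(p)$, except with probability $2e^{-\ell}$,
$$|a^{\mathsf T}(\hat\theta-\theta^*)|\le12\ell\|a\|_{\mathbf M(p)^{-1}}.\tag{14}$$
Applying this to every $x_e$ gives $|x_e^{\mathsf T}(\hat\theta-\theta^*)|/\tilde w(e)\le27\ell$.

By (1), the remaining error is
$$\sum_y\tilde{\mathbb E}\,a_{S,y}^{\mathsf T}(\hat\theta-\theta^*),\qquad a_{S,y}=\sum_{e\in\Phi(S,y)}x_e/\tilde w(e),$$
where the expectation is over an auxiliary realization. If $\Phi(S,y)$ is nonempty and $v$ is the tail of its first edge, then $\Phi(S,y)=\Phi(\{v\},y)$. Indeed, every live path from $S$ to $y$ passes through $v$, and $v$ can be reached without using a bridge. So a realization produces at most $L^2$ nonzero vectors $a_{S,y}$.

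Call a realization *bad* if one of these vectors violates (14). By Fubini's theorem and Markov's inequality, the bad realizations have $\tilde{\mathbb P}$-measure at most $e^{-\ell/2}$, except with probability $2L^2e^{-\ell/2}$ over the data. For all $S$ at once, the remaining error is then at most
$$12\ell\,b(S,p)+27\ell L^2e^{-\ell/2}.$$
Adding the linearization error gives at most $\varepsilon$. The failure probabilities sum to at most $8L^2e^{-\ell/2}$. ∎

### A.4 Proof of Lemma 2

We omit $S$ from the notation.

**(a)** The event $B_y=B$ depends only on the edges in $\mathrm{in}(B)$. If it holds and $S\cap B=\emptyset$, then $I$ is the cluster of $S$ in $\mathcal G-B$. The conditional probability of $v\in I$ is therefore at most $P_v$. Now use $\sum_y\mathbb P(u\in B_y,\ S\cap B_y=\emptyset)=m_u$. The second statement follows from (1).

**(b)** For $e\in\mathrm{out}(v)$, let $A_{e,y}$ be the event $e\in\Phi(S\cup\{v\},y)$. For fixed $y$ these events are disjoint, since a path leaves $v$ at most once. Also, $e\in\Phi(S,y)$ exactly when $A_{e,y}$ holds and $v\in I$.

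The event $A_{e,y}$ says that $e$ is live and that $B_y^e$ contains $u$ and avoids $S\cup\{v\}$. Conditioning on $B_y^e$ as in (a) gives $\mathbb P(v\in I\mid A_{e,y})\le P_v$. If $A_{e,y}$ holds and $v\notin I$, then $y$ is reachable from $v$ but not from $S$. With $Z=\sum_{e,y}\mathbb P(A_{e,y})$, we get
$$(1-P_v)Z\le m_v\le\lambda,\qquad\sum_{e\in\mathrm{out}(v)}w(e)g(e)\le P_vZ\le2\lambda P_v.$$

**(c)** Let $W=\sum_e\sigma_e^2g(e)^2$, which we may assume is positive. Explore $B_y$ backwards with coefficients $g(e)$, obtaining $M_y$ and $Q_y\le W$. Put $F_y=\mathbf 1\{y\notin I\}$. By (4) and the formula for $m_u$ in (a),
$$W=-\sum_y\mathbb E[F_yM_y],\qquad\sum_y\mathbb E[F_yQ_y]\le\lambda W.$$
Set $\eta=W/L$. At one step of the exploration, the conditional expected increase of $M^2/(\eta+Q)$ is at most
$$\frac{Q_{\rm new}-Q_{\rm old}}{\eta+Q_{\rm new}}\le\ln\frac{\eta+Q_{\rm new}}{\eta+Q_{\rm old}}.$$
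Thus $\mathbb E[M_y^2/(\eta+Q_y)]\le\ln(1+L)$. Cauchy–Schwarz gives
$$W^2\le\sum_y\mathbb E[F_y(\eta+Q_y)]\cdot\sum_y\mathbb E\frac{M_y^2}{\eta+Q_y}\le(1+\lambda)W\cdot L\ln(1+L).$$

**(d)** Denote the sum by $W'$. The forward martingale with coefficients $g(e)/P_v$ satisfies $\mathbb EM^2=W'=\mathbb E[|I|M]$. Hence $W'\le L^2$.

For the other bound, let $\pi=1/(2\sqrt\lambda)$. By (a) and (b), a node with $P_v\le\pi$ contributes at most $2\lambda^2P_v\le\lambda^{3/2}$. The other nodes together contribute at most $W/\pi$, and (c) finishes the proof. ∎

### A.5 Proof of Lemma 3

We show that, for $b=1$, the probability that $Q\le1$ while either sum exceeds $10t^2$ is at most $11L^4e^{-t}$. The lemma follows by rescaling and a union bound over the scales $b,2b,4b,\dots$. Since $Q\le L^2b^2$, at most $L$ scales are needed.

We use exploration martingales with coefficients $\alpha_e/(1-w(e))$. A live edge contributes $\alpha_e$ and a dead edge contributes $-o_e\alpha_e$. The increments are bounded by $1$ and have variance $o_e\alpha_e^2$.

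**The cut.** Let $M$ be the forward martingale in $\mathcal G$. On the event $y\notin I(S)$, condition on $B_y$, and let $M'$ be the forward martingale in $\mathcal G-B_y$. The edges revealed by the two explorations differ exactly by the cut, whose edges are dead. So
$$M'-M=\sum_{e\in\Gamma(S,y)}o_e\alpha_e.$$
Both martingales have variation at most $Q$. By (3), the probability that $Q\le1$ and this sum exceeds $6t$ is at most $2e^{-t}$.

**The bridges, when large $Q$ is unlikely.** Let $A=\sum_{e\in\Phi(S,y)}\alpha_e$. We first prove that, in any graph,
$$\mathbb P(A>10t^2)\le2L^4e^{-t}+L^4\,\mathbb P(Q>t).\tag{15}$$

Fix $k\ge0$. On the event $A>k$, let $e$ be the first bridge at which the running sum exceeds $k$, and let $A'$ be the sum over the later bridges. Then $A\le k+1+A'$.

For a given edge $e$ and a node set $C$ that contains $v$ but neither $u$ nor $y$, let $\mathcal H_{e,C}$ be the event that $e$ is live, $I^e(S)=C$, and
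$$\sum_{e'\in\Phi(S,v)}\alpha_{e'}\le k<\alpha_e+\sum_{e'\in\Phi(S,v)}\alpha_{e'}.$$
It depends only on $\mathrm{out}(C)$. The event $A>k$ is the disjoint union of the events $\mathcal H_{e,C}\cap\mathcal K_{e,C}$, where $\mathcal K_{e,C}$ says that $y$ is reachable from $u$ in $\mathcal G-C$.

Explore from $u$ in $\mathcal G-C$, obtaining $M''$ and $Q''$. By (4), the expected sum over the bridges from $u$ to $y$ in that graph equals $\mathbb E[\mathbf 1_{\mathcal K_{e,C}}M'']$. By (3) and $|M''|\le L^2$, this is at most
$$3t\,\mathbb P(\mathcal K_{e,C})+L^2\big(e^{-t}+\mathbb P(Q''>t)\big).$$
On $\mathcal H_{e,C}$ we have $Q''\le Q$, and for each $e$ these events are disjoint in $C$. Multiplying by $\mathbb P(\mathcal H_{e,C})$ and summing gives
$$\mathbb E[A'\,\mathbf 1\{A>k\}]\le3t\,\mathbb P(A>k)+\eta,\qquad\eta=L^4\big(e^{-t}+\mathbb P(Q>t)\big).$$
By Markov's inequality,
$$\mathbb P(A>k+10t)\le\tfrac13\mathbb P(A>k)+\frac{\eta}{9t}.$$
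Iterating $t$ times from $k=0$ proves (15).

**Removing large clusters.** Mark each node $v$ independently with probability $1-\exp(-\sum_{e\in\mathrm{out}(v)}o_e\alpha_e^2)$. Let $B$ be the set of nodes from which a marked node is reachable. Then
$$\mathbb P(S\cap B=\emptyset\mid\mathbf w)=e^{-Q}.$$
Given $B$, the edges of $\mathcal G-B$ keep their law. When $S\cap B=\emptyset$, the value of $A$ is the same in $\mathcal G-B$, and the value of $Q$ there is no larger. Applying (15) in $\mathcal G-B$ gives
$$e^{-1}\,\mathbb P(Q\le1,\ A>10t^2)\le\mathbb P(S\cap B=\emptyset,\ A>10t^2)\le2L^4e^{-t}+L^4\,\mathbb P(S\cap B=\emptyset,\ Q>t).$$
The last probability is at most $e^{-t}$. Hence $\mathbb P(Q\le1,\ A>10t^2)\le9L^4e^{-t}$. ∎

## B Proof of Theorem 2

### B.1 The network

Set
$$d'=\min\{d-1,\lfloor L/100\rfloor\},\qquad\lambda=\Big\lfloor\frac L{26K}\Big\rfloor,\qquad h=\Big\lfloor\min\Big\{K,\ \Big(\frac L{100d'}\Big)^{1/3},\ \Big(\frac L{100K}\Big)^{1/2}\Big\}\Big\rfloor.$$
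Then $d'\ge\max\{2,d/200\}$, $\lambda\ge L/(52K)$ and $\max\{1,H/20\}\le h\le\lambda$.

The network has $G$ *groups*. Each group has $m$ *cells*, each cell has $a$ *tubes*, and each tube has $k$ *entry nodes*.

- If $d'\ge2K$, take $G=K$, $m=k=1$ and $a=\lfloor d'/K\rfloor$.
- Otherwise take $a=2$, $G=\lfloor d'/2\rfloor$, $\kappa=\lfloor K/G\rfloor$, $k=\min\{h,\kappa\}$ and $m=\lfloor\kappa/k\rfloor$.

Write $s=mk$. In both cases $k\le h$, $a\ge2$, at least one of $k=1$ and $a=2$ holds, and
$$K/4\le Gs\le K,\qquad d'/2\le Ga\le d',\qquad Gmah^3\le\max\{d'h^3,\ 2Kh^2\}\le L/50.$$

The components are as follows.

1. There are $K$ *hubs*. Each has edges of weight $1$ to $\lambda-1$ private followers.
2. A tube consists of its entry nodes, followed by $h$ layers of $D=16h^2$ nodes. All edges from one layer to the next are present, with base weight $1/D$. Every node of the last layer has an edge of weight $q=1/(16K)$ to every hub.
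3. A cell has a block of $\lceil10\lambda/k\rceil$ *sinks* for each $(j_1,\dots,j_a)\in[k]^a$. Entry node $j$ of tube $i$ has edges of weight $1$ to all sinks in the blocks with $j_i=j$. There are $k^2$ blocks, and an entry node covers $\rho=k\lceil10\lambda/k\rceil\in[10\lambda,11\lambda]$ sinks.
4. There are $K-Gs$ *spare nodes*, each with edges of weight $1$ to $\rho$ private sinks.

This uses at most $13K\lambda+17Gmah^3\le L$ nodes. The remaining nodes are isolated.

Put $\epsilon=\sqrt{a/(2048hsn)}$. Since $n\ge L\ge ah$, we have $\epsilon\le1/(2h)$ and $(1+\epsilon)^h\le2$. An instance is a vector $\iota\in[a]^G$. In every cell of group $\gamma$, tube $\iota_\gamma$ is *special*, and its internal weights are multiplied by $1+\epsilon$.

These instances are linear in $1+Ga\le d$ features. Use orthonormal vectors $\mathbf e_0$ and $\mathbf e_{\gamma,i}$. Internal edges of tube $i$ in group $\gamma$ have feature $(\mathbf e_0+\mathbf e_{\gamma,i})/(\sqrt2D)$. Any other edge, of weight $w$, has feature $w\,\mathbf e_0/\sqrt2$. The coefficient vector is $\theta^*=\sqrt2(\mathbf e_0+\epsilon\sum_\gamma\mathbf e_{\gamma,\iota_\gamma})$, which has norm at most $2$.

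### B.2 The gaps

Call a source set *pure* if it consists of the spare nodes and the entry nodes of one tube per cell. Pure sets cover all sinks. Given any $K$-set $S$, let $S'$ be the pure set that chooses in each cell a tube with the most entry nodes in $S$, with ties broken by a fixed rule.

**Lemma 4.** *In every instance, $f(S)\le f(S')$.*

*Proof.* Let $N=|S\setminus S'|=|S'\setminus S|$. Suppose that a cell has two tubes, containing $i\ge j$ entry nodes of $S$. The number of its uncovered sinks is
$$\rho(k-i)(1-j/k)\ge\rho\Big[(k-i)-\frac{j+(k-i)}4\Big],$$
since $j(k-i)\le(j+k-i)^2/4$ and $j+k-i\le k$. When $k=1$, a cell with no entry node in $S$ leaves $\rho$ sinks uncovered. So does an omitted spare node. In total, at least $\rho N/2\ge5\lambda N$ sinks are not covered by an edge from $S$.

Now delete the edges into the sinks. A single source then activates in expectation at most two nodes per layer, so its spread is at most $\max\{\lambda,\ 1+2h+2qK\lambda\}\le5\lambda$. In this graph the spread of $S$ exceeds that of $S'$ by at most $5\lambda N$. The loss on the sinks offsets this. ∎

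**Lemma 5.** *In a pure set, moving one cell from an ordinary tube to its special tube increases the spread by at least $\lambda\epsilon hk/80$.*

*Proof.* For $r\in[0,\epsilon]$, let $\varphi(r)$ be the probability that the entry nodes of a tube with internal weights $(1+r)/D$ reach a given hub. The expected number of live paths to the hub lies in $[kq,2kq]$.

Condition on one such path being live. Any second live path contains a segment that avoids the edges of the first. This segment starts at one of at most $k+h\le2h$ nodes, and ends at the hub or at one of the $h$ internal nodes of the first path. From a given start, the expected number of such segments is at most $2/D$ to a given internal node, and at most $2q$ to the hub. So a second path exists with probability at most
$$2h\,(2h/D+2q)\le1/2.$$

Exactly one path is therefore live with probability at least $kq/2$. In that case all its $h$ internal edges are bridges. The one-target version of (1) gives $\varphi'(r)\ge hkq/4$.

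The other cells independently miss the hub with probability at least $1-2Kq=7/8$. The hubs and their followers thus gain at least
$$K\lambda\cdot\frac78\cdot\frac{\epsilon hkq}4\ge\frac{\lambda\epsilon hk}{80}.$$
The expected number of other influenced nodes does not decrease. ∎

Let $U_{\gamma,i}$ be the fraction of pairs of a round and a cell of group $\gamma$ in which $S'_t$ uses tube $i$. Then $\sum_iU_{\gamma,i}=1$, and the two lemmas give
$$R(n)\ge\frac{\lambda\epsilon hsn}{80}\sum_\gamma\mathbb E\big[1-U_{\gamma,\iota_\gamma}\big].\tag{16}$$

### B.3 The information bound

For group $\gamma$, truncate the history before the first round that would bring the total number of sources placed in its tubes above $32sn$. Since $Kn\le4Gsn$, this affects at most $G/8$ groups. Let $U'_{\gamma,i}$ be the part of $U_{\gamma,i}$ accumulated before truncation. Let $T_{\gamma,i}$ be the number of sources placed before truncation in the group's tubes of index $i$.

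Fix the other coordinates of $\iota$. Let $\mathbb P_i$ be the law of the truncated history when $\iota_\gamma=i$, and let $\mathbb P_0$ be its law when group $\gamma$ has no special tube.

Under $\mathbb P_0$, a source in one of the group's tubes reveals at most $hD$ of that tube's internal edges in expectation. Each such edge contributes at most $2\epsilon^2/D$ to the divergence. The chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le2\epsilon^2h\,\mathbb E_0T_{\gamma,i}.$$
By the inequalities of Pinsker and Jensen,
$$\frac1a\sum_i\mathbb E_iU'_{\gamma,i}\le\frac1a+\sqrt{\frac{32\epsilon^2hsn}a}\le\frac12+\frac18.$$

Average over a uniformly random $\iota$. Allowing for the truncated groups, we get $\sum_\gamma\mathbb EU_{\gamma,\iota_\gamma}\le3G/4$. By (16), some instance has
$$R(n)\ge\frac{\lambda\epsilon hsnG}{320}=\frac{\lambda\sqrt{h\,(Ga)(Gs)\,n}}{320\sqrt{2048}}\ge cL\sqrt{dHn/K}.\qquad∎$$
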